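# Resonance and Exact Precision Conditions for Generalized Pattern Search with Linearly Convergent Solvers

Claude

*Autonomous unpublished manuscript*

## Abstract

Polak and Wetter proved that generalized pattern search finds stationary points of a smooth cost if the evaluation error, divided by the mesh size, tends to zero. We determine how far this condition can be weakened when the error is caused by stopping an iterative solver at a tolerance. We assume that the solver depends smoothly on the design variable and converges linearly with one dominant mode. We also assume that the tolerance decreases faster than any inverse power of the number of mesh refinements.

Let $\Delta_j$ and $\epsilon_j$ be the mesh size and the tolerance after $j$ refinements. We show that a bounded run without stationary accumulation points exists, on some such problem, if and only if $\inf_j\epsilon_j/\Delta_j>0$. For runs with complete polling and steps of length $O(\Delta_j)$, failure is possible if and only if, in addition, the sequence $\log(1/\epsilon_j)$ has an arithmetic property that we call resonance.

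Geometric tolerances are resonant. On one strongly convex example, the iterates converge to the factor by which the tolerance is reduced. Resonance disappears if the tolerance is divided alternately by 2 and by 3, or if the ratio of successive tolerances tends to one. It disappears almost surely if geometric tolerances are multiplied by independent log-uniform factors close to one. In these cases, the second class of runs needs no relation between tolerance and mesh size.

**Key words:** Generalized pattern search, adaptive precision, iterative solvers, stopping criteria, counterexamples, resonance.

## 1 Introduction

The convergence theory of generalized pattern search (GPS) with exact function values is due to Torczon [14], Lewis and Torczon [10], and Audet and Dennis [3]. Audet [2] showed by examples that several of its conclusions cannot be strengthened. Polak and Wetter [12, 13] extended the theory to costs computed by simulation, where the stopping tests of the solvers make the computed cost discontinuous. The algorithm in [12] tightens the tolerance whenever it refines the mesh, so as to keep the error of order $o(\Delta)$ on a mesh of size $\Delta$.

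The same ratio of error to step length governs Kelley's analysis of noisy optimization [8] and the bounds of Diouane, Kungurtsev, Rinaldi and Zeffiro [5] for direct search with an inexact inner solver. Random errors of adjustable size are treated in [1], and error models are surveyed in [4].

If only the size of the error is known, it is easy to see that $o(\Delta)$ cannot be replaced by $O(\Delta)$. One lowers the computed cost at the initial point by a large multiple of $\Delta$, and the algorithm never moves. However, stopping tests do not produce errors of this kind. Their errors, which were studied computationally by Moré and Wild [11], are piecewise smooth, and the jumps move when the tolerance changes. An iterate held by a jump may therefore be released by the next refinement. We know of no earlier result that decides when this is enough for convergence.

In this paper we decide the question for solvers that converge linearly with one dominant mode (Assumption 3.1), and for nonincreasing tolerances $\epsilon_j=e^{-\tau_j}$ with $\tau_j/\log j\to\infty$. We say that a run *fails* if it is bounded and has no stationary accumulation point. We say that it is *greedy* if its steps have length $O(\Delta_j)$ and each step is at least as good as the best point of the local search. Our main result, Theorem 5.7, has two parts.

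1. Some run fails on some problem if and only if $\inf_j\epsilon_j/\Delta_j>0$.
2. Some greedy run fails on some problem if and only if $\inf_j\epsilon_j/\Delta_j>0$ and there are integers $m_j$ such that $\{m_j/\tau_j\}$ has bounded variation and a positive limit.

We call the last property *resonance*. It says that one can select a jump of each approximate cost so that the selected jumps travel only a finite distance.

Theorem 5.9 decides resonance for several families of schedules. The answer is not monotone in the precision. With $\Delta_j=4^{-j}$, greedy runs can fail if the tolerance is always divided by 2, and they can fail if it is always divided by 3. They cannot fail if the two divisors alternate.

The failure of geometric tolerances $\epsilon_j=\epsilon_0\theta^j$ does not require a specially designed cost. Let $q(x)$ be the contraction rate of the solver. Theorem 5.11 shows that the surfaces $q(x)^\ell=\theta$, $\ell=1,2,\ldots$, are one-way barriers for steps of length $O(\Delta_j)$. It assumes a compact feasible set, a leading error term of constant sign, a small $\epsilon_0$, and ratios $\epsilon_j/\Delta_j$ above a constant that depends on the problem and on the step bound.

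## 2 Notation

1. We write $\mathbb N=\{0,1,\ldots\}$ and $\mathbb N_+=\{1,2,\ldots\}$. Logarithms are natural.
2. The components of $x\in\mathbb R^n$ are $x^1,\ldots,x^n$, and the unit vectors are $e_1,\ldots,e_n$. On a scalar, a superscript is a power.
3. The distance from $t\in\mathbb R$ to the nearest integer is $|t|_{\mathbb Z}$.
4. A real sequence $\{\sigma_j\}$ has *bounded variation* if $\sum_j|\sigma_{j+1}-\sigma_j|<\infty$.
5. The tangent cone to a polyhedron $\mathbf X$ at $x\in\mathbf X$ is $\mathbf T_{\mathbf X}(x)$.

## 3 Minimization Problem

We consider the problem

$$\min_{x\in\mathbf X}f(x),\qquad f(x)\triangleq J(x,u(x)),\tag{1}$$

where $\mathbf X\subset\mathbb R^n$ is a closed convex polyhedron, possibly $\mathbb R^n$. A point $x\in\mathbf X$ is *stationary* if $\langle\nabla f(x),d\rangle\ge0$ for all $d\in\mathbf T_{\mathbf X}(x)$.

The state $u(x)\in\mathbb R^p$ is the limit of solver iterates $u_0(x),u_1(x),\ldots$. The solver stops when its residual $\rho_m\triangleq u_{m+1}-u_m$ meets the tolerance $\epsilon$. Thus the *iteration count* and the computed cost are

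$$N(x,\epsilon)\triangleq\min\{m\in\mathbb N\mid\|\rho_m(x)\|\le\epsilon\},\qquad f_\epsilon(x)\triangleq F_{N(x,\epsilon)}(x),\tag{2}$$

where $F_m(x)\triangleq J(x,u_m(x))$.

**Assumption 3.1** *There is an open set $U\supset\mathbf X$ such that $J\colon U\times\mathbb R^p\to\mathbb R$ and $u,u_m\colon U\to\mathbb R^p$ are $C^1$. There are $C^1$ functions $q\colon U\to(0,1)$ and $v\colon U\to\mathbb R^p\setminus\{0\}$ such that the following hold on every compact $S\subset\mathbf X$.*

1. *$u_m\to u$ and $Du_m\to Du$ uniformly.*
2. *No $\rho_m$ vanishes, and $q^{-m}\rho_m=v+O(\lambda^m)$ uniformly, for some $\lambda\in(0,1)$.* □

From now on, a *problem* is an instance of (1) and (2) that satisfies Assumption 3.1. The next proposition shows that the assumption describes an ordinary fixed point iteration whose slowest mode is excited. Convergence of the derivatives of such iterations is classical [6].

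**Proposition 3.2** *Let $G\colon U\times\mathbb R^p\to\mathbb R^p$ be $C^3$ and let $u_0$ be $C^1$. Suppose that $u_{m+1}(x)=G(x,u_m(x))$ converges to $u(x)$ locally uniformly on $U$. Suppose also that $A(x)\triangleq D_uG(x,u(x))$ has an algebraically simple eigenvalue $q(x)\in(0,1)$ that exceeds the moduli of its other eigenvalues. Then $v\triangleq\lim q^{-m}\rho_m$ exists. If $v$ has no zero, Assumption 3.1 holds for every $C^1$ function $J$.*

*Proof.* By the implicit function theorem, $u$ is $C^3$. Hence $q$ and its spectral projector $P$ are $C^1$. The error $z_m\triangleq u_m-u$ satisfies $z_{m+1}=Az_m+H(x,z_m)$, where, locally, $H$ and $D_xH$ are $O(\|z\|^2)$ and $D_zH$ is $O(\|z\|)$.

Fix $\bar x\in U$. Choose $q(\bar x)<\alpha'<\alpha<q(\bar x)^{1/2}$ and a norm in which $\|A(\bar x)\|<\alpha'$. On a small closed ball $B$ about $\bar x$, and for large $m$,

$$\|z_{m+1}\|\le\alpha'\|z_m\|,\qquad\|Dz_{m+1}\|\le\alpha'\|Dz_m\|+O(\|z_m\|).$$

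Therefore $z_m=O(\alpha^m)$ and $H_m\triangleq H(\cdot,z_m(\cdot))=O(\alpha^{2m})$ in $C^1(B)$. Shrink $B$ so that $\alpha^2<\min_Bq$. Then

$$q^{-m}Pz_m=Pz_0+\sum_{i<m}q^{-i-1}PH_i$$

converges geometrically in $C^1(B)$ to a function $w$.

The spectral radius of $A(I-P)$ at $\bar x$ is less than $q(\bar x)$. After $B$ is shrunk again, the recursion gives $(I-P)z_m=O(\beta^m)$ for some $\beta<\min_Bq$. Hence $q^{-m}\rho_m$ converges geometrically to $v=(q-1)w$. Finally, if $\rho_m(x)=0$, then all later residuals vanish at $x$, and so $v(x)=0$. □

We now locate the jumps of $f_\epsilon$. Define

$$s\triangleq\frac1{\log(1/q)},\qquad b\triangleq s\log\|v\|,\qquad g(x)\triangleq\Big\langle\nabla_uJ(x,u(x)),\frac{v(x)}{\|v(x)\|}\Big\rangle.\tag{3}$$

**Lemma 3.3** *Let $S\subset\mathbf X$ be compact and convex. There are $K,c_0>0$ such that, with $\eta(\tau)\triangleq Ke^{-c_0\tau}$, for all $x\in S$, $\tau\ge1$ and $\epsilon=e^{-\tau}$,*

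$$\tau s(x)+b(x)-\eta(\tau)\le N(x,\epsilon)\le\tau s(x)+b(x)+1+\eta(\tau),\tag{4}$$

$$|f_\epsilon(x)-f(x)|\le K\epsilon.\tag{5}$$

*Moreover, $\nabla F_m\to\nabla f$ and $(F_{m+1}-F_m)/\|\rho_m\|\to g$ uniformly on $S$. In particular, $s$, $b$ and all the $F_m$ have a common Lipschitz constant $L$ on $S$.*

*Proof.* Uniformly for $x\in S$ and $m\in\mathbb N$,

$$s(x)\big(\log\|\rho_m(x)\|+\tau\big)=\tau s(x)+b(x)-m+O(\lambda^m).\tag{6}$$

For large $m$ this is the expansion in Assumption 3.1. For the remaining $m$ it holds because $\rho_m$ is continuous and has no zero on $S$.

At $m=N=N(x,\epsilon)$, the left side of (6) is nonpositive. This gives first $N\ge\tau\min_Ss-O(1)$, then $\lambda^N=O(e^{-c_0\tau})$, and then the lower bound in (4). If $N\ge1$, the left side is positive at $m=N-1$, which gives the upper bound. If $N=0$, then $\tau$ is bounded, and the upper bound holds once $K$ is large enough.

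By (6), $\|\rho_{N+i}(x)\|=O(q(x)^i\epsilon)$. Summing over $i$ gives $\|u_N(x)-u(x)\|=O(\epsilon)$, and hence (5). The other statements follow from the chain rule and the mean value theorem. □

By (5), the error bound function of [12] can be taken to be $\varphi(\epsilon)=\epsilon$. All our counterexamples use the following solver.

**Example 3.4 (Scalar Solver)** Let $s\colon U\to(0,\infty)$ be $C^1$ and put $q=e^{-1/s}$, $u_0=0$ and $u_{m+1}=qu_m+1$. Then

$$\rho_m=q^m,\qquad u=\frac1{1-q},\qquad u_m=u-q^mu,\qquad N(x,e^{-\tau})=\lceil\tau s(x)\rceil,$$

and Assumption 3.1 holds with $v=1$. As a function of $s$, the state satisfies $u\le s+1$ and $0<du/ds=(2s\sinh(1/(2s)))^{-2}\le1$.

If $m'=N(x',\epsilon)$ exceeds $m=N(x,\epsilon)$, then $q(x')>q(x)$, and therefore

$$u_{m'}(x')-u_m(x)\ge q(x')^m>\epsilon.\tag{7}$$

Any $C^1$ function $f$ can be made the cost. For a constant $M>0$, we set

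$$J(x,z)=f(x)+M(z-u(x)),\qquad\text{so that}\qquad f_\epsilon=f-Mq^{N(\cdot,\epsilon)}u.\tag{8}$$

□

## 4 Generalized Pattern Search Algorithms

### 4.1 Schedules

We index the mesh size and the tolerance by the number $j$ of refinements.

**Definition 4.1 (Schedule)** *A schedule is a sequence of pairs $\Delta_j=r^{-t_j}$ and $\epsilon_j=e^{-\tau_j}$, $j\in\mathbb N$. Here $r\ge2$ is an integer, $t_0<t_1<\cdots$ are in $\mathbb N$, $1\le\tau_0\le\tau_1\le\cdots$, and $\tau_j/\log j\to\infty$.* □

Thus $\sum\Delta_j<\infty$, and $\sum e^{-c\tau_j}<\infty$ for every $c>0$. The precision condition of [12] is $\epsilon_j/\Delta_j\to0$, which forces $\tau_j$ to grow at least linearly. We do not impose it.

**Definition 4.2 (Resonance)** *A schedule is resonant if there are integers $m_j$ such that the sequence $\sigma_j\triangleq m_j/\tau_j$ has bounded variation and a positive limit.* □

Resonance does not depend on the mesh sizes, nor on any finite number of the tolerances.

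### 4.2 The Model Algorithm

The following is the model algorithm of [12], written in terms of a schedule.

**Algorithm 4.3 (Model GPS Algorithm)**

**Data:** $x_0\in\mathbf X$; a schedule; a matrix $\widehat D\in\mathbb Q^{n\times n_d}$ whose columns positively span $\mathbb R^n$.

**Step 0:** Set $k=j=0$.

**Step 1 (Global Search):** Choose a finite, possibly empty, set $\mathcal G_k$ of feasible points of the mesh $x_0+\Delta_j\widehat D\,\mathbb N^{n_d}$.

**Step 2 (Local Search):** Choose a positively spanning set $D_k$ of columns of $\widehat D$, and put $\mathcal L_k=\{x_k+\Delta_jd\mid d\in D_k\}\cap\mathbf X$.

**Step 3 (Update):** If some $x'\in\mathcal G_k\cup\mathcal L_k$ satisfies $f_{\epsilon_j}(x')<f_{\epsilon_j}(x_k)$, let $x_{k+1}$ be any such point. Otherwise set $x_{k+1}=x_k$ and increase $j$ by one.

**Step 4:** Increase $k$ by one and return to Step 1.

As in [3, 12], we require the directions to conform to $\mathbf X$. That is, for every $x\in\mathbf X$ within a fixed positive distance of $x_k$, the cone $\mathbf T_{\mathbf X}(x)$ is generated by a subset of $D_k$.

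The iterations performed with a given $j$ form *level* $j$. We denote the last iterate of level $j$ by $y_j$ and put $y_{-1}=x_0$. Level $j$ therefore starts at $y_{j-1}$.

**Definition 4.4 (Reach, Greedy Run, Failure)**

1. *A run has reach $R$ if the columns of $\widehat D$ have norm at most $R$ and all steps in level $j$ have length at most $R\Delta_j$, for every $j$.*
2. *A run is greedy if it has finite reach and $f_{\epsilon_j}(x_{k+1})\le f_{\epsilon_j}(x')$ for all $x'\in\mathcal L_k$, for every iteration $k$ of every level $j$.*
3. *A run fails if $\{x_k\}$ is bounded and has no stationary accumulation point.* □

**Remark 4.5** A run that omits the global search and moves to the best improving point of $\mathcal L_k$ is greedy. The inequality in part 2 is the complete polling condition used by Torczon [14]. The pattern moves of the Hooke–Jeeves algorithm need not have finite reach. □

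### 4.3 An Example of Resonance

**Example 4.6** Use the scalar solver on $\mathbf X=[1/8,7/8]$, with $q(x)=x$ and $J(x,z)=z-16x$. The cost

$$f(x)=\frac1{1-x}-16x$$

is strongly convex, and its minimizer is $3/4$. Take $\widehat D=[1,-1]$, no global search, and

$$\theta\in[1/2,3/4),\qquad x_0\in[1/8,\theta],\qquad\Delta_j=2^{-j-8},\qquad\epsilon_j=\theta^{j+4}.$$

We claim that *every such run converges to $\theta$.*

Since $\epsilon_j\ge16\Delta_j$, inequality (7) shows that no accepted step increases the count. Since $x\le\theta$ is equivalent to $N(x,\epsilon_j)\le j+4$, all iterates satisfy $x_k\le\theta$.

Every $F_m$ is strictly decreasing on $[1/8,3/4]$. Hence, for large $j$, the point $y_j+\Delta_j$ is rejected only because its count exceeds $m_j\triangleq N(y_j,\epsilon_j)$. This means that

$$y_j^{m_j}\le\epsilon_j<(y_j+\Delta_j)^{m_j}.$$

As $m_j\Delta_j\to0$, it follows that $x^{m_j}/\epsilon_j\to1$, uniformly for $|x-y_j|\le\Delta_j$. Thus, for large $j$,

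$$y_j^{m_j+1}\le\epsilon_{j+1}<(y_j-\Delta_{j+1})^{m_j}.$$

Consequently, all iterates of level $j+1$ have count $m_j+1$, and they move only to the right. So $m_{j+1}=m_j+1$ for large $j$. The relation $m_j\log y_j=(j+4)\log\theta+o(1)$ now gives $y_j\to\theta$. The iterates are eventually nondecreasing, which proves the claim. □

## 5 Convergence Results

### 5.1 Necessary Conditions for Failure

The first two lemmas adapt arguments from [3, 12]. For a bounded run, we apply Lemma 3.3 to a compact convex set $S\subset\mathbf X$ that contains all iterates and all sets $\mathcal L_k$.

**Lemma 5.1** *In a bounded run, every level is finite, the sequence $\{f(x_k)\}$ converges, and*

$$\sum_j\big(f_{\epsilon_j}(y_{j-1})-f_{\epsilon_j}(y_j)\big)<\infty.\tag{9}$$

*Proof.* Since $\widehat D$ is rational, each mesh has only finitely many points in $S$. Accepted steps strictly decrease $f_{\epsilon_j}$, so every level is finite. By (5), each iterate $x$ of level $j$ satisfies

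$$f(y_j)-2K\epsilon_j\le f(x)\le f(y_{j-1})+2K\epsilon_j.\tag{10}$$

Hence the bounded sequence $f(y_j)+2K\sum_{i>j}\epsilon_i$ is nonincreasing. So $f(y_j)$ converges, and by (10), so does $f(x_k)$. The $j$-th term in (9) is nonnegative and at most $f(y_{j-1})-f(y_j)+2K\epsilon_j$. □

**Lemma 5.2** *If a run fails, there is a $c>0$ such that, for all large $j$ and every iteration $k$ of level $j$, some $x'\in\mathcal L_k$ satisfies*

$$f(x')\le f(x_k)-2c\Delta_j.\tag{11}$$

*In particular, $\inf_j\epsilon_j/\Delta_j>0$.*

*Proof.* Otherwise there is a subsequence along which $f(x')-f(x_k)\ge-o(\Delta_j)$ for all $x'\in\mathcal L_k$. We may assume that along it $x_k\to x^*$ and $D_k$ equals a fixed set $D$.

Let $d\in D\cap\mathbf T_{\mathbf X}(x^*)$. Since $\mathbf X$ is a polyhedron, $x_k+\Delta_jd$ is feasible for large $k$ in the subsequence. Hence $\langle\nabla f(x^*),d\rangle\ge0$. These directions generate $\mathbf T_{\mathbf X}(x^*)$, so $x^*$ is stationary, a contradiction.

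The local search is unsuccessful at $y_j$. Thus (5) and (11) give $c\Delta_j\le K\epsilon_j$ for large $j$. □

The next result is the main step. A greedy run can be held only near a jump, and it decreases the cost whenever it travels between jumps. The total of this travel must therefore be finite.

**Proposition 5.3** *If a greedy run fails, then the schedule is resonant.*

*Proof.* Let $R$ be a reach of the run, and define

$$\Psi_j\triangleq\tau_js+b,\qquad\kappa_j\triangleq2LR\tau_j\Delta_j,\qquad\eta_j\triangleq\eta(\tau_j),\qquad\omega_j\triangleq2\kappa_j+\eta_j.$$

A step of length at most $R\Delta_j$ changes $\Psi_j$ by at most $\kappa_j$. By Lemma 5.2, $\Delta_j=O(e^{-\tau_j})$. Hence

$$\omega_j\to0,\qquad\sum_j\omega_j/\tau_j<\infty.\tag{12}$$

In the rest of the proof, $j$ is large. In particular, $\omega_j\le1/4$.

Call an iterate $x_k$ of level $j$ *clear* if $|\Psi_j(x_k)|_{\mathbb Z}>\kappa_j+\eta_j$. By (4), a clear iterate and all points of its set $\mathcal L_k$ have the same count $m=\lceil\Psi_j(x_k)\rceil$. This count tends to infinity with $j$, and $\nabla F_m\to\nabla f$ uniformly. So (11) and greediness give

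$$f_{\epsilon_j}(x_{k+1})\le f_{\epsilon_j}(x_k)-c\Delta_j.\tag{13}$$

Let $n_j$ be the number of clear iterates in level $j$. By (9) and (13),

$$\sum_jn_j\Delta_j<\infty.\tag{14}$$

Also by (13), $y_j$ is not clear in level $j$. Hence there is an integer $m_j$ with

$$|\Psi_j(y_j)-m_j|\le\omega_j.\tag{15}$$

Let $I_j$ be the interval with endpoints $\Psi_j(y_{j-1})$ and $\Psi_j(y_j)$, and let $|I_j|$ be its length. Any interior point $t$ of $I_j$ lies between $\Psi_j(x_k)$ and $\Psi_j(x_{k+1})$ for some step of level $j$. If $|t|_{\mathbb Z}>\omega_j$, this step starts at a clear iterate. Such points $t$ therefore have measure at most $n_j\kappa_j$. The other points of $I_j$ have measure at most $2\omega_j(|I_j|+2)$. It follows that

$$|I_j|\le2n_j\kappa_j+8\omega_j.$$

By (12) and (14), we obtain $\sum_j|I_j|/\tau_j<\infty$.

Now put $\sigma_j=m_j/\tau_j$. Since $\Psi_j/\tau_j=s+b/\tau_j$, inequality (15) gives

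$$|\sigma_j-\sigma_{j-1}|\le\frac{\omega_j+|I_j|}{\tau_j}+\frac{\omega_{j-1}}{\tau_{j-1}}+\Big(\frac1{\tau_{j-1}}-\frac1{\tau_j}\Big)\max_S|b|.$$

The right side is summable. Finally, $\sigma_j-s(y_j)\to0$, so $\lim\sigma_j\ge\min_Ss>0$. □

### 5.2 Construction of Failing Runs

Both constructions use the following interpolation lemma.

**Lemma 5.4** *Let $\{c_i\}_{i\in\mathbb N}$ have bounded variation, and let $\delta>0$. There is a summable sequence of positive numbers $l_i$ with the following property. Suppose that $I_0,I_1,\ldots$ are compact intervals or points, ordered from left to right, with bounded union, and that the gap between $I_i$ and $I_{i+1}$ is at least $l_i$. Then there is a $C^1$ function $w\colon\mathbb R\to[\inf c_i,\sup c_i]$ with $|w'|\le\delta$ and $w=c_i$ on $I_i$.*

*Proof.* Choose $a_i\ge1$ with $a_i\to\infty$ and $\sum a_i|c_{i+1}-c_i|<\infty$. Put $l_i=2^{-i}+2a_i|c_{i+1}-c_i|/\delta$. On the $i$-th gap, interpolate by the cubic with zero derivative at both ends. It is monotone, and its slope has modulus at most $\delta/a_i$. Extend $w$ by constants on both sides. Since the slopes tend to zero, $w$ is also $C^1$ at the point where the intervals accumulate. □

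**Proposition 5.5** *Suppose that the schedule is resonant and that $\inf_j\epsilon_j/\Delta_j>0$. For every $n\in\mathbb N_+$ and $R>0$, there is a problem on $\mathbf X=\mathbb R^n$, with an analytic, strictly convex and coercive cost, on which every run of reach $R$ from $x_0=0$ fails.*

*Proof.* Let $m_j$ and $\sigma_j$ be as in Definition 4.2. After changing finitely many terms, we may assume that all $m_j$ are positive. Choose $M$ so that $M\epsilon_j\ge2R\Delta_j$ for all $j$.

Put $\sigma_j'=\sigma_j+2^{-j}$. The sequence $\sigma_0,\sigma_0',\sigma_1,\sigma_1',\ldots$ has bounded variation and a positive infimum. By Lemma 5.4, there are a number $Z$, disjoint closed intervals $I_0,I_0',I_1,I_1',\ldots$ in $[1,Z-1]$, ordered from left to right, and a bounded positive $C^1$ function $s$, such that

$$|I_j|=|I_j'|=R\Delta_j,\qquad s=\sigma_j\text{ on }I_j,\qquad s=\sigma_j'\text{ on }I_j',\qquad|s'|\le1/M.$$

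Use the scalar solver with $s(x^1)$, and define $J$ by (8) with

$$f(x)=\sqrt{1+\|x-Ze_1\|^2}.$$

We have $F_m=Mu_m+(f-Mu)$, and $f-Mu$ has Lipschitz constant at most 2. By (7), a step of level $j$ that increased the count would change $f_{\epsilon_j}$ by more than $M\epsilon_j-2R\Delta_j\ge0$. Hence the count never increases within a level.

We show by induction that the first coordinate stays to the left of $I_j'$ throughout level $j$. The level starts to the left of $I_j$, and no step can pass over $I_j$ or $I_j'$. To reach or pass $I_j'$, the run would have to visit $I_j$ and later $I_j'$. This is impossible, because the count is $m_j$ on $I_j$ and at least $m_j+1$ on $I_j'$.

Thus $x_k^1\le Z-1$ for all $k$, whereas the only stationary point is $Ze_1$. By (8), inequality (5) holds on all of $\mathbb R^n$. Therefore $f(x_k)\le f(0)+2K\sum\epsilon_j$, and the run is bounded. □

If the run need not be greedy, it can follow the jumps along a direction in which the cost is almost constant. Resonance is then unnecessary.

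**Proposition 5.6** *Suppose that $\inf_j\epsilon_j/\Delta_j>0$. There are a problem on $\mathbf X=\mathbb R^2$, with a coercive cost, and a run without global search that converges to a nonstationary point.*

*Proof.* Choose $M$ so that $M\epsilon_j\ge2\Delta_j$ for all $j$. Then choose $\gamma>0$ so small that, for all $j$,

$$\mu_j\triangleq5M\gamma\tau_j\epsilon_j\le1/16,\qquad3\gamma\tau_j\Delta_j\le1.\tag{16}$$

Use the scalar solver with $s(x^2)$, where $s$ is bounded, positive and $C^1$, and $s(t)=2+\gamma t$ on $T\triangleq[-1/\gamma,2/\gamma]$. We will define $J$ by (8).

*The errors.* The error $f_{\epsilon_j}-f$ is a function $E_j(x^2)$ that does not depend on $f$. On $T$ it is left continuous, and it jumps upward by $M\epsilon_j$ wherever $\tau_js(t)$ is an integer. Between jumps, with $m=\lceil\tau_js\rceil$,

$$E_j'=-M\gamma q^m\Big(\frac{mu}{s^2}+\frac{du}{ds}\Big)\in[-\mu_j,0).$$

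Here we used $q^m\le\epsilon_j$, $m\le2\tau_js$, $u\le2s$ and $du/ds\le1$. By (16), the spacing $1/(\gamma\tau_j)$ of the jumps is at least $3\Delta_j$.

Let $\zeta_j$ be the first jump in $[0,\infty)$, and let $\beta_j=\Delta_j\lfloor\zeta_j/\Delta_j\rfloor$. Then $0\le\beta_j<1/(\gamma\tau_j)$.

*The cost.* Put $\alpha_{-1}=\beta_{-1}=0$. Since $\sum\mu_j<\infty$, Lemma 5.4 provides a bounded increasing sequence $\{\alpha_j\}$ with $\alpha_j-\alpha_{j-1}\in\Delta_j\mathbb N_+$, and a $C^1$ function $w$, such that

$$0\le w\le\frac18,\qquad|w'|\le\frac\gamma4,\qquad w(\alpha_j)=\begin{cases}2\mu_j,&\text{if }\beta_j<\beta_{j-1},\\0,&\text{otherwise.}\end{cases}$$

Indeed, it suffices to round each required gap up to a multiple of $\Delta_j$. Let $\alpha_\infty=\lim\alpha_j$, and define

$$f(x)=-x^1+w(x^1)\,x^2\qquad\text{on }[-1,\alpha_\infty+1]\times T.$$

Extend $f$ to a coercive $C^1$ function. On this rectangle, $\partial_1f\in[-3/2,-1/2]$ and $\partial_2f\in[0,1/8]$.

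*The run.* Let $\widehat D$ have the columns $\pm e_1$, $\pm e_2$, $(1,1)$ and $(-1,-2)$, and let $x_0=0$. We construct a run with $y_j=(\alpha_j,\beta_j)$.

In level $j$, first take $D_k=\{\pm e_1,\pm e_2\}$ and accept steps along $e_1$ until $x^1=\alpha_j$. These steps decrease $f$ and leave the error unchanged. Next move along $\pm e_2$ until $x^2=\beta_j$, which is possible because $\beta_j-\beta_{j-1}\in\Delta_j\mathbb Z$. These steps also decrease $f_{\epsilon_j}$:

- If $\beta_j>\beta_{j-1}$, then $f$ is constant along the move, and $E_j$ is strictly decreasing on $[0,\zeta_j]$.
- If $\beta_j<\beta_{j-1}$, each step decreases $f$ by $2\mu_j\Delta_j$ and increases $E_j$ by at most $\mu_j\Delta_j$.

At $(\alpha_j,\beta_j)$, take the positively spanning set $D_k=\{(1,1),(-1,0),(-1,-2)\}$. The first direction crosses the jump at $\zeta_j$, so it changes $f_{\epsilon_j}$ by at least

$$M\epsilon_j-(3/2+\mu_j)\Delta_j>0.$$

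The other two directions cross no jump, do not decrease $E_j$, and increase $f$ by at least $\Delta_j/4$. Hence level $j$ ends at this point.

The run converges to $(\alpha_\infty,0)$, where $\partial_1f=-1$. □

In both constructions the cost is coercive and the errors are uniformly bounded. Hence the level set assumption of [12] holds as well. We can now state the main result.

**Theorem 5.7 (Exact Precision Conditions)** *Let a schedule be given as in Definition 4.1, and consider all problems that satisfy Assumption 3.1.*

1. *Some run of Algorithm 4.3 fails on some problem if and only if $\inf_j\epsilon_j/\Delta_j>0$.*
2. *Some greedy run fails on some problem if and only if $\inf_j\epsilon_j/\Delta_j>0$ and the schedule is resonant.*

*Proof.* Part 1 follows from Lemma 5.2 and Proposition 5.6. The conditions in part 2 are necessary by Lemma 5.2 and Proposition 5.3. They are sufficient by Proposition 5.5, applied to coordinate search with complete polling. □

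**Corollary 5.8** *Suppose that Assumption 3.1 holds and that the schedule is not resonant. In every bounded greedy run, $f(x_k)$ converges to the cost of a stationary accumulation point. If $f$ is convex on $\mathbf X$, every accumulation point is a minimizer.*

*Proof.* Combine Theorem 5.7 with Lemma 5.1. □

### 5.3 Resonant and Nonresonant Schedules

Put $h_j\triangleq\tau_{j+1}-\tau_j=\log(\epsilon_j/\epsilon_{j+1})$ and $h_j'\triangleq h_{j+1}-h_j$.

**Theorem 5.9 (Tests for Resonance)**

1. *If $\sum1/\tau_j<\infty$, the schedule is resonant.*
2. *If $h_j\to0$, the schedule is not resonant.*
3. *If $\{h_j\}$ is positive and periodic, the schedule is resonant if and only if all ratios $h_i/h_j$ are rational.*
4. *If $\{h_j\}$, $\{h_j'\}$ and $\{\tau_jh_j'\}$ are eventually monotone, the schedule is resonant if and only if $\sum1/\tau_j<\infty$ or $h_j$ has a finite positive limit.*
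5. *Let $\delta>0$, and let $\bar\tau_j$ be numbers with $\bar\tau_0\ge1$, $\bar\tau_{j+1}\ge\bar\tau_j+\delta$ and $\sum1/\bar\tau_j=\infty$. If $\tau_j=\bar\tau_j+\xi_j$, where the $\xi_j$ are independent and uniform on $[0,\delta]$, then almost surely the schedule is not resonant.*

*Proof.* For integers $m_j$ and $\sigma_j=m_j/\tau_j$, define

$$c_j\triangleq\tau_{j+1}|\sigma_{j+1}-\sigma_j|=|m_{j+1}-\sigma_j\tau_{j+1}|=|m_{j+1}-m_j-h_j\sigma_j|.\tag{17}$$

In particular, $c_j\ge|h_j\sigma_j|_{\mathbb Z}$. Resonance means that, for some choice of the $m_j$,

$$\sigma_j\to\sigma>0\qquad\text{and}\qquad\sum_jc_j/\tau_{j+1}<\infty.\tag{18}$$

We will use the following consequence of summation by parts.

(S) If the partial sums of $\sum z_j$ are bounded below, and $a_j>0$ is eventually nonincreasing, then the partial sums of $\sum a_jz_j$ are bounded below.

*Part 1.* Take $m_j=\lceil\tau_j\rceil$. Then $|\sigma_j-1|\le1/\tau_j$.

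*Part 2.* Suppose that (18) holds. For large $j$, we have $|h_j\sigma_j|\le1/2$, and hence $|m_{j+1}-m_j|\le2c_j$. Therefore $\log m_{j+1}-\log m_j\le2c_j/m_j$. The right side is summable, because $m_j/\tau_{j+1}\to\sigma$. This contradicts $m_j\to\infty$.

*Part 3.* If the ratios are rational, choose $\sigma>0$ so that every $\sigma h_j$ is an integer, and take $m_j=\sigma(\tau_j-\tau_0)$. Then $\sigma_j$ increases to $\sigma$.

Conversely, (18) implies $\sum|h_j\sigma_j|_{\mathbb Z}/\tau_{j+1}<\infty$. Along the indices congruent to $i$ modulo the period, the numerators tend to $|h_i\sigma|_{\mathbb Z}$. Since $\tau_j=O(j)$, this limit is zero. So every $h_i\sigma$ is a positive integer.

*Part 4.* Suppose first that $h_j\to h\in(0,\infty)$. The sequence $jh_j-\tau_j$ has increments $(j+1)h_j'$. It is therefore eventually monotone, and so eventually of one sign. Since

$$\frac{\tau_{j+1}}{j+1}-\frac{\tau_j}j=\frac{jh_j-\tau_j}{j(j+1)},$$

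the sequence $j/\tau_j$ is eventually monotone, with limit $1/h$. Thus $m_j=j$ gives resonance.

By parts 1 and 2, it remains to show that (18) and $h_j\to\infty$ imply $\sum1/\tau_j<\infty$. If $\lim h_j'>0$, then $\tau_j$ grows at least quadratically, and we are done. So assume that $0\le h_j'\to0$, and consider only large $j$. The ratios $h_{j+1}/h_j$ and $\tau_{j+1}/\tau_j$ are then bounded. Define

$$z_j=h_j\sigma_j,\qquad A_j=h_j'\sigma_j,\qquad B_j=h_{j+1}|\sigma_{j+1}-\sigma_j|,\qquad\Phi(z)=\int_0^z|t|_{\mathbb Z}\,dt.$$

We have $z_{j+1}-z_j\le A_j+B_j$ and $0\le A_j\le1/4$. We claim that

$$\Phi(z_{j+1})-\Phi(z_j)\le W_j\triangleq A_j\big(|z_j|_{\mathbb Z}+|z_{j+1}|_{\mathbb Z}\big)+B_j.\tag{19}$$

This is clear if $z_{j+1}\le z_j$. If $0<z_{j+1}-z_j\le1/2$, it holds because the integrand on $[z_j,z_{j+1}]$ is at most $\min\{1/2,\,|z_j|_{\mathbb Z}+|z_{j+1}|_{\mathbb Z}\}$. If $z_{j+1}-z_j>1/2$, then $B_j>A_j$, and the integral is at most $B_j$.

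Let $a_j=1/\max\{h_j,\tau_jh_j'\}$. This sequence is eventually nonincreasing. Indeed, $\tau_jh_j'$ is either eventually nondecreasing or bounded, and in the second case $a_j=1/h_j$ for large $j$. Moreover,

$$a_jW_j\le\sigma_j\frac{c_j+c_{j+1}}{\tau_j}+\frac{h_{j+1}}{h_j}|\sigma_{j+1}-\sigma_j|,$$

so $\sum a_jW_j<\infty$ by (18).

We have $\Phi(z)\ge(z-1)/4$ for $z\ge0$, and $z_j/h_j\to\sigma$. By (19), the partial sums of $\sum(W_j-\sigma h_j'/8)$ are therefore bounded below. Now (S) gives

$$\sum_ja_jh_j'<\infty.\tag{20}$$

Since $1/a_j$ increases to infinity, Kronecker's lemma gives $a_j\sum_{i\le j}h_i'\to0$, and hence $a_jh_j\to0$. Thus $a_j=1/(\tau_jh_j')$ for large $j$, and (20) becomes $\sum1/\tau_j<\infty$.

*Part 5.* The integers $m_j$ may depend on all the $\xi_j$. We therefore treat all choices at once, by the first moment method used for branching random walks [9].

Fix $\nu\in\mathbb N_+$, an index $i$ and an integer $m_i$, and put $\beta=8(1+\nu/\delta)$. For $l\in\mathbb N$, let

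$$Z_l=\sum\exp\Big(-\beta\sum_{j=i}^{i+l-1}c_j\Big),$$

where the outer sum is over all integers $m_{i+1},\ldots,m_{i+l}$ such that $\sigma_j\ge1/\nu$ for $i\le j<i+l$. In particular, $Z_0=1$.

The function $t\mapsto\sum_{m\in\mathbb Z}e^{-\beta|m-t|}$ has period one and mean $2/\beta$. Its average over any interval of length at least $\delta/\nu$ is thus at most $(1+\nu/\delta)\,2/\beta=1/4$. Given $m_j$ and $\xi_0,\ldots,\xi_j$ with $\sigma_j\ge1/\nu$, the variable $\sigma_j\tau_{j+1}$ is uniform on such an interval. By (17), $\mathbb EZ_{l+1}\le\mathbb EZ_l/4$.

It follows that $\mathbb E\sum_l2^lZ_l<\infty$. So, almost surely, $Z_l\le2^{-l}$ for all large $l$. This holds simultaneously for the countably many choices of $(\nu,i,m_i)$.

Suppose that (18) holds on this event. Choose $\nu$ and $i$ so that $\sigma_j\ge1/\nu$ for $j\ge i$. The sequence $\{m_j\}$ contributes a term to every $Z_l$. Hence $\sum_{j=i}^{i+l-1}c_j\ge l(\log2)/\beta$ for large $l$. By (S), the partial sums of

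$$\sum_j\frac{c_j-(\log2)/\beta}{\tau_{j+1}}$$

are bounded below. Since $\sum1/\tau_j=\infty$, this contradicts (18). □

**Example 5.10**

1. Geometric tolerances $\epsilon_j=\epsilon_0\theta^j$ are resonant. Dividing the tolerance alternately by 2 and by 4 is also resonant. Dividing it alternately by 2 and by 3 is not, because $\log2/\log3$ is irrational.
2. Let $\epsilon_j=\epsilon_0\theta^je^{-\xi_j}$, with the $\xi_j$ independent and uniform on $[0,\delta]$, where $0<\delta\le\log(1/\theta)$. Almost surely, Corollary 5.8 applies to all problems and all mesh sequences at once, however small $\delta$ is.
3. In Example 4.6, replace the tolerances by $\epsilon_j=\exp(-\sqrt{j+1})$, which are far looser for large $j$. Every greedy run now converges to the minimizer $3/4$.
4. Let $\tau_j=j(\log j)^\gamma$ for large $j$. Hardy [7] showed that real functions built from arithmetic operations, exponentials and logarithms are eventually monotone, so part 4 applies. The schedule is resonant exactly when $\gamma=0$ or $\gamma>1$. The cases $\gamma>0$ matter only if the mesh is refined faster than geometrically, since otherwise $\inf_j\epsilon_j/\Delta_j=0$. □

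### 5.4 Barriers for Geometric Schedules

The contraction rate in Proposition 5.5 is only $C^1$ and is fitted to the schedule. For geometric schedules, no fitting is needed. Recall the function $g$ from (3). It is positive when, to leading order, the computed cost approaches $f$ from below.

**Theorem 5.11 (Resonance Barriers)** *Suppose that Assumption 3.1 holds, that $\mathbf X$ is compact, and that $g>0$ on $\mathbf X$. Let $R>0$. There are $C,\bar\epsilon>0$ such that the following hold for every run of reach $R$ whose schedule satisfies $\epsilon_0\le\bar\epsilon$ and $\epsilon_j\ge C\Delta_j$ for all $j$.*

1. *Every iterate $x$ of level $j$ satisfies $s(x)-s(x_0)\le C\sum_{i\le j}1/\tau_i$.*
2. *Let $\theta\in(0,1)$, $\ell\in\mathbb N_+$ and $x_0\in\mathbf X$ satisfy $q(x_0)^\ell<\theta$. If $\epsilon_j=\epsilon_0\theta^j$, with $\epsilon_0$ small enough depending also on $\theta$, $\ell$ and $x_0$, then $q(x_k)^\ell<\theta$ for all $k$.*

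*If $g<0$ on $\mathbf X$, part 1 holds for $s(x_0)-s(x)$, and part 2 holds with both inequalities for $q$ reversed.*

*Proof.* Apply Lemma 3.3 with $S=\mathbf X$. There are $c>0$ and $\bar m$ such that $F_{m+1}-F_m\ge c\|\rho_m\|$ on $\mathbf X$ for all $m\ge\bar m$. Choose $\bar\epsilon$ so that $N(\cdot,\epsilon)\ge\bar m$ for $\epsilon\le\bar\epsilon$. By (4), there is a $B$ such that

$$|N(x,\epsilon_j)-\tau_js(x)|\le B.\tag{21}$$

Take $C=\max\{LR/c,\,2B\}$.

Suppose that $\|x'-x\|\le R\Delta_j$ and $N(x',\epsilon_j)>m=N(x,\epsilon_j)$. Then $\|\rho_m(x')\|>\epsilon_j$, and so

$$f_{\epsilon_j}(x')>F_m(x')+c\epsilon_j\ge f_{\epsilon_j}(x)-LR\Delta_j+c\epsilon_j\ge f_{\epsilon_j}(x).$$

Hence the count never increases within a level. By (21), the iterates of level $j$ satisfy $s(x)\le s(y_{j-1})+2B/\tau_j$. This proves part 1.

For part 2, put $h=\log(1/\theta)$. The inequality $q^\ell<\theta$ is equivalent to $hs<\ell$. Take $\tau_0$ so large that

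$$\tau_0\big(\ell/h-s(x_0)\big)\ge2B+1,\qquad2\eta(\tau)<h/\tau\quad\text{for all }\tau\ge\tau_0.$$

Let $N_j=N(x_0,\epsilon_0)+\ell j$, and suppose that $N(x,\epsilon_j)\le N_j$. Since $\tau_j=\tau_0+hj$, inequality (21) gives

$$\tau_j\big(\ell/h-s(x)\big)\ge\tau_0\big(\ell/h-s(x_0)\big)-2B\ge1.\tag{22}$$

In particular, $q(x)^\ell<\theta$. By (4),

$$|N(x,\epsilon_{j+1})-N(x,\epsilon_j)-hs(x)|\le1+2\eta(\tau_j).\tag{23}$$

Together, (22) and (23) yield

$$N(x,\epsilon_{j+1})\le N_j+\ell-h/\tau_j+1+2\eta(\tau_j)<N_{j+1}+1.$$

Counts are integers, so $N(x,\epsilon_{j+1})\le N_{j+1}$. Thus the inequality $N(x_k,\epsilon_j)\le N_j$ is preserved by refinements as well as by accepted steps. It holds initially, which proves part 2.

Now let $g<0$, so that $F_m-F_{m+1}\ge c\|\rho_m\|$ for large $m$. If $\|x'-x\|\le R\Delta_j$ and $m'=N(x',\epsilon_j)<N(x,\epsilon_j)$, then

$$f_{\epsilon_j}(x')\ge F_{m'}(x)-LR\Delta_j>f_{\epsilon_j}(x)+c\epsilon_j-LR\Delta_j.$$

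So the count never decreases within a level. Since (21) and (23) are two-sided, the rest of the proof applies with the invariant $N(x_k,\epsilon_j)\ge N_j$. □

**Remark 5.12**

1. If $g>0$ and no stationary point satisfies $q(x)^\ell\le\theta$, then every run in part 2 fails. The case $\epsilon_j=C\Delta_j$ with $\theta=1/r$ is included.
2. Part 1 shows that a nonresonant schedule can be slow. To increase $s$ by $\delta$, a run must gain at least $\delta/2$ after its first $l=\lfloor\delta\tau_0/(2C)\rfloor$ levels. This takes at least $\delta r^l/(2LR\Delta_0)$ iterations. □

## 6 Conclusion

For smooth solvers that converge linearly with one dominant mode, we have determined which of the schedules in Definition 4.1 guarantee a stationary accumulation point in every bounded run. For the model algorithm in full generality, the condition $\epsilon_j/\Delta_j\to0$ of Polak and Wetter can be weakened only to $\liminf\epsilon_j/\Delta_j=0$. For greedy runs, nonresonance of the tolerances is a second sufficient condition, and at least one of the two conditions is necessary.

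Our conclusion is weaker than that of [12], where every accumulation point of the refining subsequence is stationary under the stronger precision condition. For convex costs, we also obtain that all accumulation points are minimizers. We do not claim that nonresonant schedules save computing time, and our model does not cover solvers that are warm started from earlier evaluations.
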